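# The Limits of Robust Aggregation with Persistent Adversarial Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Kong found the optimal way to aggregate binary reports on one task when $k$ of $n$ experts are adversarial and the others are arbitrarily correlated. We ask how far their guarantees can be improved when the same panel, with the same adversaries, answers $M$ unlabeled tasks. The two loss functions they study give opposite answers.

Under L1 loss, with a uniform prior and symmetric errors, their truncated mean stays exactly optimal for every $M$ if and only if $n/k$ is an even integer. For every $n$ and $k$, repetition leaves the cost of adversaries unchanged to first order in $k/n$.

Under L2 loss, that cost can vanish. If $k/(n-k)$ is at most half the gap between an expert's two posteriors, an explicit weighted average attains the adversary-free minimax loss as $M\to\infty$, for any prior. In the symmetric case, the excess loss strictly below this threshold is $\Theta(1/M)$. If in addition $n/k$ is even, a matching lower bound shows that the threshold is sharp and gives the limiting minimax loss at every accuracy level. We extend the positive result to many states.

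## 1 Introduction

Suppose you run a season of competitions with four judges, who mark each performance as a pass or a fail. One judge has been bribed for the whole season. The other three each err 15% of the time, and their errors may be correlated in any way. You never learn the correct marks, but you can study the full record before announcing any result. Does the record help?

For a single performance, Guo and Kong [9] determined the best guarantees: $0.225$ under L1 loss and about $0.174$ under L2 loss. Without the bribe, the minimax losses would be $0.15$ and $0.1275$. Their model has one task, but their application to ensemble learning runs the same models on a whole dataset. An aggregator could therefore look for experts who keep disagreeing with the rest. Crowdsourcing methods do this, typically by assuming that truthful experts err independently. Under arbitrary correlation, the adversaries need not be identifiable at all.

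For the four judges, the record is useless under L1 loss. Let them be unanimous and correct on 55% of the tasks, and split two against two, uniformly at random, on the rest. Any one judge might be bribed and wrong on every split. Each of the other three would then err on a third of the splits, which is exactly 15% of all tasks. The four explanations produce the same distribution of records, so every split is a coin toss and the loss is $0.225$.

Under L2 loss, the same record cancels the bribe, and the minimax loss falls to $0.1275$. The aggregator still cannot identify the bribed judge. However, a judge can do damage only by disagreeing with the others, and under L2 loss disagreement makes an average more accurate than its members. With suitable weights, this gain covers all the damage.

### 1.1 Summary of Results

**Theoretical Results.** Let $\gamma=k/n$ and $\delta=k/(n-k)$. Call the problem *balanced* if the prior is uniform and every truthful expert errs with probability $e\in(0,1/2)$ in either state. Put $\Delta=1-2e$ and $e'=e/(1-\delta)$.

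| Loss | Range | No adversary | One task [9] | $M\to\infty$ (this paper) |
|---|---|---|---|---|
| L1 | $\delta\le\Delta$ | $e$ | $e'$ | $e'$ |
| L2 | $\delta\le\Delta/2$ | $e(1-e)$ | $e'(1-e')$ | $e(1-e)$ |
| L2 | $\Delta/2\le\delta\le\Delta$ | $e(1-e)$ | $e'(1-e')$ | $\frac14-\delta(\Delta-\delta)$ |

*Table 1: Minimax losses in the balanced case when $n/k$ is even. For $\delta\ge\Delta$, no number of tasks improves on the prior. The middle row holds for all $n$ and $k$.*

- **L1 Loss Setting.** The value $e'$ cannot be improved exactly when $n/k$ is an even integer. Otherwise the improvement is strict, but is only $O(e\gamma^2)$ for small $\gamma$ (Theorem 4.1).
- **L2 Loss Setting.** We give an aggregator for all priors and accuracies, and a lower bound that matches it in the cases of Table 1 (Theorem 4.4). We also find the rate of convergence below the threshold (Theorem 4.6).

The L1 value in the table is also the exact minimax regret. The L2 values equal the minimax regret up to $O(\log n/n)$ (Proposition 4.7).

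**Extension.** With any finite number of states and any finite signal space, the limiting L2 cost of adversaries is at most $4\delta^2$. This order is optimal. The cost is zero when distinct posteriors are well separated (Section 5).

## 2 Related Work

**Robust Information Aggregation.** Arieli, Babichenko and Smorodinsky [2] introduced the regret framework. Arieli et al. [3] showed that a random dictator is optimal for many arbitrarily correlated binary experts. Guo and Kong [9] added adversaries, and theirs is the closest work to ours. To our knowledge, their one-task values were the best guarantees available in our setting. Gradwohl [7] studies misaligned advisers for one decision when the joint distribution of signals is known. Guo, Li and Mu [8] aggregate calibrated forecasts over many rounds without outcome feedback, but all their experts are calibrated.

**Adversarial Information Aggregation.** Parisi et al. [13], Kleindessner and Awasthi [10], and Ma and Olshevsky [12] use many tasks to resist malicious workers. They assume conditionally independent errors among the reliable workers. Steinhardt, Valiant and Charikar [16] use a few trusted ratings. We have neither independence nor trusted labels. Byzantine vector aggregation [1] can be applied to the experts' report sequences. Its standard guarantee inflates the average truthful squared loss by a factor $1+\Theta(\gamma)$, so it does not remove the cost of adversaries.

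**Robust Ensemble Learning.** Balsubramani and Freund [4, 5] solve the minimax game for classifiers with known error rates on an unlabeled test set. Our L1 upper bound uses their game, with an unknown set of $k$ constraints removed. Our L2 analysis uses the ambiguity decomposition of Krogh and Vedelsby [11]. Our weights come from a variant of matrix scaling [14]. Inverse-distance weights appear in opinion pooling [6], and stability under deletion is the idea behind resilience [15].

## 3 Problem Statement

Write $[n]=\{1,\dots,n\}$ and assume $1\le k<n/2$. States and reports lie in $\{0,1\}$. The rule maker knows the prior $\mu\in(0,1)$ and the marginals of a truthful report $x$:
$$a=\Pr[x=1\mid\omega=1]>b=\Pr[x=1\mid\omega=0].$$
Let $h=\Pr[x=1]$, $p_s=\Pr[\omega=1\mid x=s]$ and $\Delta=p_1-p_0$. Then $\operatorname{Cov}(\omega,x)=h(1-h)\Delta$, and the posterior of one truthful expert has L2 loss
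$$c=\mu(1-\mu)-h(1-h)\Delta^2 .$$
The balanced case is $\mu=1/2$, $a=1-e$, $b=e$. There $h=1/2$ and $c=e(1-e)$.

An *environment* has three parts:

- a set $A$ of $k$ adversaries, with complement $T$;
- a joint distribution $\theta$ of the state and the truthful reports, with the given marginals;
- a randomized strategy $\sigma$ for the adversaries.

The $M$ tasks are drawn independently from $\theta$. The adversaries see all states and all truthful reports before answering. The aggregator $f$ sees only the report matrix $X=(x_{it})\in\{0,1\}^{n\times M}$, and outputs a vector in $[0,1]^M$.

**Robust Aggregation Paradigm.** For $j\in\{1,2\}$, the minimax loss is
$$L^{(j)}_M=\inf_f\sup_{A,\theta,\sigma}\ \mathbb E\,\frac1M\sum_{t=1}^M|f_t(X)-\omega_t|^j .$$
The minimax regret $R^{(j)}_M$ subtracts, inside the supremum, the loss of a benchmark that knows $A$ and $\theta$ and sees the vector of truthful reports. Thus $R^{(j)}_M\le L^{(j)}_M$. Randomizing $f$ does not help, by convexity. The L1 loss also equals the error rate of the corresponding randomized hard decisions.

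Aggregating two batches separately shows that $ML^{(j)}_M$ and $MR^{(j)}_M$ are subadditive in $M$. Hence the limits $L^{(j)}_\infty$ and $R^{(j)}_\infty$ exist.

Our lower bounds round $n/k$ up to an even integer. Define
$$m=2\left\lceil \frac{n}{2k}\right\rceil\ge4,\qquad \delta_0=\frac1{m-1}.$$
Then $1/\delta\le1/\delta_0<1/\delta+2$, and $\delta_0=\delta$ exactly when $2k$ divides $n$.

## 4 Theoretical Results

Complete proofs for this section are in Appendices A and B.

### 4.1 L1 Loss

**Theorem 4.1.** *In the balanced case with $\delta\le\Delta$, for every $M$,*
$$\frac{e}{1-\delta_0}\le L^{(1)}_M\le\frac e{1-\delta}.$$
*Moreover:*

1. *If $2k\mid n$, then $R^{(1)}_M=L^{(1)}_M=e/(1-\delta)$ for every $M$. Applying the $k$-truncated mean to each task separately is optimal.*
2. *If $2k\nmid n$, then $R^{(1)}_\infty\le L^{(1)}_\infty<e/(1-\delta)$.*

**Proof Sketch.** The lower bound replaces the four judges by $m$ blocks of experts. For part 2, we bound the limiting game by a finite-dimensional problem and study its equality case. Equality forces the possible adversarial sets to partition the experts, to be equally likely, and to split evenly on every uncertain task.

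### 4.2 L2 Loss

#### 4.2.1 The Aggregator

Let $D$ be a pseudometric on $[n]$. A *cluster* is an equivalence class of the relation $D_{ij}=0$. For probability vectors $w,w'$, write $D(w,w')=\sum_{i,j}w_iw'_jD_{ij}$.

**Definition 4.2 (disagreement weights).** Fix a tolerance $\hat\gamma\in(0,1/2)$ and put $\hat\delta=\hat\gamma/(1-\hat\gamma)$. If some cluster has at least $(1+\hat\gamma)n/2$ members, let $w$ be uniform on it. Otherwise let $w$ be a positive probability vector maximizing
$$F(w)=\frac{1+\hat\delta}{n}\sum_i\log w_i-\frac12\log D(w,w).$$

Lemma A.1 shows that a maximizer exists. Finding it is a convex optimization problem, since the substitution $w_i\propto\exp(y_i)$ turns $F$ into the concave function
$$\frac{1+\hat\delta}n\sum_i y_i-\frac12\log\sum_{i,j}D_{ij}\exp(y_i+y_j)-\hat\delta\log\sum_i\exp(y_i).$$

**Definition 4.3 (disagreement-weighted mean).** Given a tolerance $\hat\gamma$ and a slope $\lambda\in(0,2]$:

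1. Edit each row of $X$ in as few entries as possible so that its number of ones is a fixed integer nearest to $hM$. Call the result $(\tilde x_{it})$.
2. Let $D_{ij}$ be the fraction of tasks on which the edited rows $i$ and $j$ differ. Compute the disagreement weights $w$.
3. On task $t$, output $\mu+\lambda\left(\sum_iw_i\tilde x_{it}-h\right)$, clipped to $[0,1]$.

#### 4.2.2 The Minimax Loss

Define
$$\Phi(\Delta,\delta)=\begin{cases}\Delta^2&\delta\le\Delta/2,\\ 4\delta(\Delta-\delta)&\Delta/2\le\delta\le\Delta,\\ 0&\delta\ge\Delta.\end{cases}$$

**Theorem 4.4.** *For all $n,k,\mu,a,b$ and $M$,*
$$c\le L^{(2)}_M\le\mu(1-\mu)-h(1-h)\,\Phi(\Delta,\delta)+\frac{54}{\sqrt M}.$$
*For $\delta\le\Delta$, the disagreement-weighted mean with $\hat\gamma=\gamma$ and $\lambda=\max(\Delta,2\delta)$ achieves the upper bound. In the balanced case, for every $M$,*
$$L^{(2)}_M\ge\frac{1-\Phi(\Delta,\delta_0)}4 .$$

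**Corollary 4.5.**

1. *If $\gamma\le\Delta/(2+\Delta)$, then $L^{(2)}_\infty=c$, the minimax loss without adversaries.*
2. *In the balanced case with $2k\mid n$, we have $L^{(2)}_\infty=(1-\Phi(\Delta,\delta))/4$. In particular, $L^{(2)}_\infty>c$ whenever $\gamma>\Delta/(2+\Delta)$.*

**Proof Sketch.** Let $V=D(w,w)$. The weights ensure that any $k$ experts raise the weighted average of the individual losses by at most $\lambda\delta V$. Averaging the forecasts lowers the loss by exactly $\lambda^2V/2$. The gain covers the damage once $\lambda\ge2\delta$. The lower bound uses the block construction again, now with errors on the unanimous tasks.

**If $k$ Is Unknown.** The choice $\lambda=\Delta$ and $\hat\gamma=\Delta/(2+\Delta)$ has loss at most $c+54/\sqrt M$ simultaneously for every $k\le\hat\gamma n$.

#### 4.2.3 The Number of Tasks

Below the threshold, the cost of adversaries decays quickly, but it is positive for every finite $M$.

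**Theorem 4.6.** *In the balanced case with $\delta<\Delta/2$, we have $L^{(2)}_M=c+\Theta(1/M)$. The constants depend only on $e$ and $\gamma$.*

#### 4.2.4 Regret

In our hard L2 environments the benchmark also makes errors. A small perturbation lets it decode the state while keeping the state hidden from the aggregator.

**Proposition 4.7.** *Fix $\mu$ and $0<b<a<1$. In either case of Corollary 4.5, uniformly in $k$ and $M$,*
$$L^{(2)}_\infty-O\!\left(\frac{\log n}{n}\right)\le R^{(2)}_M\le L^{(2)}_M .$$

## 5 Extension: Multi-state Setting

Now let the state space be any finite set. The truthful experts share one marginal signal distribution and report their posteriors. All reports must lie in the finite set $S$ of possible posteriors. The loss of a forecast $z$ is $\|z-\mathbf 1_\omega\|_2^2$, where $\mathbf 1_\omega$ is the indicator vector of the state. Let $c$ be the expected loss of one truthful expert, and let $L_M$ be the minimax loss.

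**Theorem 5.1.** *With an absolute implied constant,*
$$c\le L_M\le c+4\delta^2+O(1/\sqrt M).$$
*If distinct points of $S$ are at distance at least $4\sqrt2\,\delta$, the term $4\delta^2$ can be dropped.*

The proof is in Appendix C. The order $\delta^2$ is optimal. With two states this loss is twice the L2 loss, so Theorem 4.4 at $\Delta=\delta_0$ gives an excess of at least $\delta_0^2/2$.

## 6 Conclusion

Repeated tasks do not improve Guo and Kong's L1 guarantee to first order, and for even $n/k$ they do not improve it at all. Their L2 guarantee improves all the way to the adversary-free value, up to a threshold that is sharp for even $n/k$.

We have not determined the limiting L1 value when $2k\nmid n$, or the limiting L2 value above the threshold in that case. Our bounds then differ by the replacement of $\delta$ with $\delta_0$. Matching lower bounds for unbalanced marginals also remain open, under L1 loss and above the L2 threshold.

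## References

[1] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS 2023.

[2] I. Arieli, Y. Babichenko, R. Smorodinsky. Robust forecast aggregation. PNAS, 2018.

[3] I. Arieli, Y. Babichenko, I. Talgam-Cohen, K. Zabarnyi. Universally robust information aggregation for binary decisions. EC 2023.

[4] A. Balsubramani, Y. Freund. Optimally combining classifiers using unlabeled data. COLT 2015.

[5] A. Balsubramani, Y. Freund. Optimal binary classifier aggregation for general losses. arXiv:1510.00452.

[6] A. Carvalho, K. Larson. A consensual linear opinion pool. arXiv:1204.5399.

[7] R. Gradwohl. When more advice is worse. arXiv:2612.34306.

[8] X. Guo, Y. Li, Y. Mu. Robust aggregation of calibrated forecasts. arXiv:2606.31020.

[9] Y. Guo, Y. Kong. Robust aggregation with adversarial experts. WWW 2025. arXiv:2403.08222.

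[10] M. Kleindessner, P. Awasthi. Crowdsourcing with arbitrary adversaries. ICML 2018.

[11] A. Krogh, J. Vedelsby. Neural network ensembles, cross validation, and active learning. NIPS 1994.

[12] Q. Ma, A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. NeurIPS 2020.

[13] F. Parisi, F. Strino, B. Nadler, Y. Kluger. Ranking and combining multiple predictors without labeled data. PNAS, 2014.

[14] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. Annals of Mathematical Statistics, 1964.

[15] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS 2018.

[16] J. Steinhardt, G. Valiant, M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. NIPS 2016.

## A Auxiliary Tools

**Lemma A.1.** *The weights $w$ of Definition 4.2 exist. Suppose $\gamma\le\hat\gamma$. Let $T$ be any set of $n-k$ experts, let $\bar w$ be $w$ conditioned on $T$, and put $V=D(w,w)$. Then:*

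1. *$w(T)\ge\frac13$, and $\bar w_j\le\frac{2}{(1+\hat\gamma-2\gamma)n}\le\frac4n$ for all $j\in T$.*
2. *If $|g_i-g_j|\le D_{ij}$ for all $i,j$, then $\sum_iw_ig_i\le\sum_{j\in T}\bar w_jg_j+\hat\delta V$.*

*Proof.* Part 1 follows from the bound
$$w_i\le\frac2{(1+\hat\gamma)n}\quad\text{for all }i,\tag{1}$$
because (1) gives $w(T)\ge(1+\hat\gamma-2\gamma)/(1+\hat\gamma)$. If $w$ is uniform on a large cluster, then (1) holds and $g$ is constant on that cluster, so we are done.

Otherwise the largest cluster has size $r<(1+\hat\gamma)n/2$. Since $1+\hat\delta=1/(1-\hat\gamma)$, we have
$$\beta:=(1+\hat\delta)(n-r)/n>1/2.$$
For a positive probability vector $w$, relabel so that $w_1\ge\dots\ge w_n$. Let $\ell$ be the average of $\log w_i$ over $i>r$. One of the first $r+1$ experts lies outside the cluster of expert 1. Hence
$$D(w,w)\ge d_{\min}w_{r+1}/n\ge d_{\min}\exp(\ell)/n,$$
where $d_{\min}$ is the smallest positive distance. It follows that $F(w)\le(\beta-\frac12)\ell+\text{const}$. As $\ell\le(\log w_n)/n$, this bound tends to $-\infty$ at the boundary of the simplex. So $F$ has an interior maximizer.

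Put $d_i=\sum_jw_jD_{ij}$. At the maximizer, $\frac{1+\hat\delta}{nw_i}-\frac{d_i}V$ does not depend on $i$. Averaging with weights $w_i$ shows that its value is $\hat\delta$. Thus
$$w_i(d_i+\hat\delta V)=\frac{(1+\hat\delta)V}n\quad\text{for all }i.\tag{2}$$
The triangle inequality gives $V\le2d_i$, so (2) implies (1).

Sum (2) over $A=[n]\setminus T$ and use $\gamma(1+\hat\delta)\le\hat\delta$. This yields $\sum_{i\in A}w_id_i\le\hat\delta V\,w(T)$. Therefore
$$\sum_iw_ig_i-\sum_{j\in T}\bar w_jg_j=\frac1{w(T)}\sum_{i\in A,\,j\in T}w_iw_j(g_i-g_j)\le\frac{\sum_{i\in A}w_id_i}{w(T)}\le\hat\delta V.\qquad\square$$

We also use the ambiguity decomposition [11]. For vectors in any inner product space and any probability vector $w$, expanding the squares gives
$$\Big\|\sum_iw_iz_i-y\Big\|^2=\sum_iw_i\|z_i-y\|^2-\frac12\sum_{i,j}w_iw_j\|z_i-z_j\|^2.\tag{3}$$

**Definition A.2 (block environments).** Partition $[n]$ into $m$ blocks of size at most $k$, allowing empty blocks. For each $r\in[m]$, choose a $k$-set $A_r$ containing block $r$. Fix $\alpha\in[0,1]$ and $q\in[0,1/2]$. In environment $r$ the adversaries are $A_r$, and each task is drawn independently as follows.

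- With probability $\alpha$, the task is *split*. Draw $u\in\{0,1\}^m$ uniformly among vectors with $m/2$ ones. Block $j$ reports $u_j$, and the state is $1-u_r$.
- Otherwise the task is *unanimous*. Everyone reports the same fair bit $v$, and the state differs from $v$ with probability $q$.

The adversaries implement this by sampling their reports conditionally on the state and the truthful reports.

**Lemma A.3.** *In the balanced case, if $\Delta=\alpha\delta_0+(1-\alpha)(1-2q)$, then for every $M$,*
$$L^{(1)}_M\ge\frac\alpha2+(1-\alpha)q,\qquad L^{(2)}_M\ge\frac\alpha4+(1-\alpha)q(1-q).$$

*Proof.* A truthful expert lies in a block $j\ne r$. On a split task she errs exactly when $u_j=u_r$, which has probability $\frac{m/2-1}{m-1}=\frac{1-\delta_0}2$. Her overall error probability is therefore $(1-\Delta)/2=e$. The distribution is invariant under flipping the state and all reports, so the marginals are balanced.

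Choose $r$ uniformly. The distribution of $X$ does not depend on $r$, so $r$ remains uniform given $X$. Given $X$, the state of a split task is thus a fair bit. The state of a unanimous task differs from $v$ with probability $q$. The stated bounds are the resulting Bayes losses. $\square$

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

**The two bounds and part 1.** On a task with $N_1$ ones, the $k$-truncated mean outputs $(N_1-k)/(n-2k)$, clipped to $[0,1]$. If $W$ truthful experts err, its loss is at most $W/(n-2k)$. Taking expectations recovers the bound $(n-k)e/(n-2k)=e/(1-\delta)$ of [9].

For the lower bound, apply Lemma A.3 with $q=0$ and $\alpha=2e/(1-\delta_0)$. Here $\alpha\le1$ because $\delta_0\le\Delta$.

If $2k\mid n$, all blocks have size $k$. On a split task, $m/2$ of the $m-1$ truthful blocks are correct. The truthful majority is therefore correct on every task, and the benchmark has zero loss. This proves part 1.

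**Part 2: reduction to one random task.** Let $\mathcal Q(e)$ be the set of distributions of a triple $(A,x,\omega)$, where $A$ is a $k$-set, $x\in\{0,1\}^n$ and $\omega\in\{0,1\}$, such that:

- $A$ and $x$ are independent;
- $\Pr[A=B,\ x_i\ne\omega]\le e\Pr[A=B]$ for every $k$-set $B$ and every $i\notin B$.

Write $s=\Pr[\omega=1\mid x]$. Let $\psi(e)$ be the maximum over $\mathcal Q(e)$ of
$$\mathbb E\min(s,1-s)=\sum_x\min_\omega\Pr[x,\omega].$$
The objective is continuous, and the compact sets $\mathcal Q(e+\epsilon)$ decrease to $\mathcal Q(e)$. So $\psi(e+\epsilon)\to\psi(e)$ as $\epsilon\downarrow0$.

Given $X$, call a pair $(A,y)$ with $y\in\{0,1\}^M$ *consistent* if every row outside $A$ differs from $y$ on at most an $e+\epsilon$ fraction of tasks. Let the aggregator minimize its largest L1 loss over consistent pairs, answering arbitrarily if there are none.

By the minimax theorem, this value is the Bayes loss under some distribution on consistent pairs. Draw $(A,y)$ from that distribution, and draw a task $t$ independently and uniformly. The triple $(A,\text{column }t,y_t)$ has a distribution in $\mathcal Q(e+\epsilon)$. Predicting $y_t$ from column $t$ alone shows that the value is at most $\psi(e+\epsilon)$.

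By Hoeffding's inequality, the true pair is consistent except with probability at most $n\exp(-2M\epsilon^2)$. Hence $L^{(1)}_\infty\le\psi(e)$.

**Part 2: the equality case.** Suppose $\psi(e)\ge e/(1-\delta)$, and take a maximizing distribution. We show that $2k\mid n$.

Let $N_0$ and $N_1$ count the zeros and ones in $x$. Let $W$ count the errors outside $A$. Then $\mathbb EW\le(n-k)e$, and
$$\mathbb E[W\mid x]\ge s(N_0-k)_++(1-s)(N_1-k)_+\ge(n-2k)\min(s,1-s).\tag{4}$$
Our supposition forces equality in all these bounds. In particular, given $A$, every expert outside $A$ has error probability exactly $e$.

Call a vector $x$ of positive probability *active* if $0<s<1$. On inactive $x$, equality in (4) gives $W=0$. On active $x$, it gives $N_0,N_1\ge k$ and $W=N_{1-\omega}-k$, so every member of $A$ errs.

Now use independence. For every $A$ in the support and every active $x$, the vector $x$ takes a constant value $x_A$ on $A$, and $\omega=1-x_A$. Consequently
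$$\Pr[x\text{ active},\ x_i=x_A]=e\qquad\text{for every $A$ in the support and }i\notin A.\tag{5}$$
Also $\rho:=\Pr[x\text{ active}]\ge2\psi(e)>e$.

*The sets in the support partition $[n]$.* If two distinct sets $A,A'$ intersect, then (5) with $i\in A'\setminus A$ gives $\rho=e$, a contradiction. If an expert lies in none of them, following her has error $e<\psi(e)$, again a contradiction. So there are exactly $n/k$ sets. Write $\pi_A$ for their probabilities. On active $x$ we have $s=\sum_{A:\,x_A=0}\pi_A$.

*Every active $x$ has $s=1/2$.* If $s<1/2$, equality in (4) forces $N_1=k$. If $s>1/2$, it forces $N_0=k$. Either way, a single set $A^*$ disagrees with everyone else, and $\pi_{A^*}>1/2$. But then no active vector has $s=1/2$, so $A^*$ disagrees with everyone else on every active vector. Now (5) gives $e=0$, a contradiction.

*The number of sets is even.* On active $x$ we now have $\sum_{A'}\pi_{A'}\mathbf 1[x_{A'}=x_A]=1/2$ for every $A$. Take expectations over the active vectors and use (5):
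$$\pi_A\rho+(1-\pi_A)e=\rho/2.$$
Since $\rho>e$, all $\pi_A$ are equal. Then $s=1/2$ requires $n/k$ to be even. $\square$

### B.2 Proof of Theorem 4.4 and Corollary 4.5

**Upper bound.** If $\delta\ge\Delta$, output $\mu$. Otherwise use Definition 4.3 with any $\hat\gamma\ge\gamma$ and $2\hat\delta\le\lambda\le2$.

Use the normalized inner product $\langle y,y'\rangle=\frac1M\sum_ty_ty'_t$. Put $z_i=\mu+\lambda(\tilde x_i-h)$ and $g_i=\|z_i-\omega\|^2$. All edited rows have the same number of ones, so
$$g_i-g_j=-2\lambda\left\langle\omega-\tfrac12,\ \tilde x_i-\tilde x_j\right\rangle.$$
Thus $|g_i-g_j|\le\lambda D_{ij}$. Also $\|z_i-z_j\|^2=\lambda^2D_{ij}$. Clipping cannot increase the loss. By (3) and Lemma A.1(2) applied to $g/\lambda$,
$$\|f(X)-\omega\|^2\le\sum_{j\in T}\bar w_jg_j-\lambda\Big(\frac\lambda2-\hat\delta\Big)V\le\sum_{j\in T}\bar w_jg_j .\tag{6}$$
This holds for every realization, whatever the adversaries report.

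Fix $j\in T$. Without editing, $g_j$ would be an average of $M$ independent variables in $[0,9]$ with mean
$$g^*=\mu(1-\mu)-h(1-h)(2\lambda\Delta-\lambda^2).$$
Its expected absolute deviation would be at most $4.5/\sqrt M$. The expected fraction of edited entries in row $j$ is at most $(\sqrt M/2+1/2)/M\le1/\sqrt M$. Hence $\mathbb E|g_j-g^*|\le13.5/\sqrt M$.

Since $\bar w_j\le4/n$ always, (6) gives an expected loss of at most $g^*+54/\sqrt M$. For $\hat\gamma=\gamma$ and $\lambda=\max(\Delta,2\delta)$, we have $2\lambda\Delta-\lambda^2=\Phi(\Delta,\delta)$, as required. Taking $\hat\delta=\Delta/2$ and $\lambda=\Delta$ gives the claim about unknown $k$.

**Lower bounds.** If all experts repeat one common signal on each task, the Bayes loss is $c$. This also shows that $c$ is the minimax loss without adversaries, since following one expert's posterior attains it.

In the balanced case, apply Lemma A.3 with the following parameters.

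| Range | $q$ | $\alpha$ | L2 bound |
|---|---|---|---|
| $2\delta_0\le\Delta$ | $e$ | $0$ | $(1-\Delta^2)/4$ |
| $\delta_0\le\Delta\le2\delta_0$ | $\frac12-\delta_0$ | $2-\Delta/\delta_0$ | $\frac14-\delta_0(\Delta-\delta_0)$ |
| $\Delta\le\delta_0$ | $\frac12$ | $\Delta/\delta_0$ | $\frac14$ |

The middle row is admissible because $\delta_0\le1/3$. The last row also gives $L^{(1)}_M\ge1/2$, as stated under Table 1.

The corollary follows by letting $M\to\infty$, since $\gamma\le\Delta/(2+\Delta)$ is equivalent to $\delta\le\Delta/2$. $\square$

### B.3 Proof of Theorem 4.6

**Lower bound.** We insert rare copies of the one-task hard instance of [9]. Choose $A$ uniformly. With probability $1-\epsilon$, a task is unanimous with error probability $e$. Otherwise it is *special*: a set $G$ of $k$ experts reports $1-v$ and the rest report $v$, for a fair bit $v$. There are two kinds of special task.

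- With probability $1-e'$, we have $G=A$ and $\omega=v$.
- With probability $e'$, the set $G$ is a uniform $k$-subset of $T$ and $\omega=1-v$.

A truthful expert errs on a special task with probability $e'(1-\delta)=e$, so the marginals are correct.

Averaged over $A$, the set $G$ is uniform for both kinds. Unanimous tasks reveal nothing about $A$. So a task that is the only special one has Bayes loss $c'=e'(1-e')$, where $c<c'\le1/4$. Every unanimous task has Bayes loss $c$. Hence
$$L^{(2)}_M\ge(1-\epsilon)c+\epsilon(1-\epsilon)^{M-1}c'\ge c+\epsilon(c'-c)-\frac{M\epsilon^2}4.$$
Taking $\epsilon=2(c'-c)/M$ gives $L^{(2)}_M\ge c+(c'-c)^2/M$.

**Upper bound.** Let $\hat\delta$ be the midpoint of $\delta$ and $\Delta/2$. Put $\zeta=\Delta/2-\hat\delta>0$ and $\tau=\hat\gamma-\gamma>0$. Use Definition 4.3 with $\lambda=\Delta$, skipping the editing step.

Let $e+\xi_i$ be the empirical error rate of expert $i$. Then $g_i=c+\Delta\xi_i$, so $|g_i-g_j|\le\Delta D_{ij}$ still holds. The first inequality in (6) becomes
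$$\|f(X)-\omega\|^2\le c+\Delta\Big(\sum_{j\in T}\bar w_j\xi_j-\zeta V\Big).\tag{7}$$

Let $\bar w'$ be the conditioned weights from an independent run of the same environment. Then $\mathbb E\sum_j\bar w'_j\xi_j=0$. We use the inequality $(y-t)_+\le y^2/(4t)$, valid for $t>0$.

*Step 1.* Fix $i,j\in T$. They have the same error probability. Given the tasks on which they disagree, $M(\xi_i-\xi_j)$ is therefore a sum of $MD_{ij}$ independent fair signs. So $\mathbb E(\xi_i-\xi_j-\epsilon D_{ij})_+\le1/(4\epsilon M)$ for any $\epsilon>0$. Since $\bar w_i\bar w'_j\le16/n^2$,
$$\mathbb E\sum_j\bar w_j\xi_j=\mathbb E\sum_{i,j}\bar w_i\bar w'_j(\xi_i-\xi_j)\le\epsilon\,\mathbb ED(\bar w,\bar w')+\frac4{\epsilon M}.$$

*Step 2.* By Lemma A.1(1),
$$\sum_{j\in T}\min(\bar w_j,\bar w'_j)\ge2-\frac{2(1-\gamma)}{1+\hat\gamma-2\gamma}\ge\tau .$$
So some probability vector $\nu$ satisfies both $\nu\le\bar w/\tau$ and $\nu\le\bar w'/\tau$. By the triangle inequality,
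$$D(\bar w,\bar w')\le D(\bar w,\nu)+D(\nu,\bar w')\le\frac{D(\bar w,\bar w)+D(\bar w',\bar w')}\tau .$$

*Step 3.* Put $\bar D_{ij}=\mathbb ED_{ij}$ for $i,j\in T$. If $\bar D_{ij}>0$, then
$$\mathbb E(\bar D_{ij}-2D_{ij})_+\le\operatorname{Var}(D_{ij})/\bar D_{ij}\le1/M.$$
The bound $1/M$ is trivial if $\bar D_{ij}=0$. By independence of the two runs,
$$\mathbb ED(\bar w',\bar w')=\mathbb E\bar D(\bar w,\bar w)\le2\,\mathbb ED(\bar w,\bar w)+\frac{16}M .$$

Finally, $D(\bar w,\bar w)\le V/w(T)^2\le9V$. The three steps give
$$\mathbb E\sum_j\bar w_j\xi_j\le\frac\epsilon\tau\Big(27\,\mathbb EV+\frac{16}M\Big)+\frac4{\epsilon M}.$$
With $\epsilon=\zeta\tau/27$, the terms in $\mathbb EV$ cancel in the expectation of (7). What remains is $c+O(1/M)$. $\square$

### B.4 Proof of Proposition 4.7

Only the lower bound needs proof, and we may assume $n$ is large. Start from the hard environments of Appendix B.2. In case 1 of the corollary, all tasks are unanimous. In case 2, we use the block environments, with blocks of size $k$. On a unanimous task, the four values of $(\omega,v)$ have probabilities bounded below in terms of $\mu,a,b$.

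Let $\eta=8\ln n/n$. There is a distribution of a pair $(\omega,v')$, within $O(\eta)$ of that of $(\omega,v)$ in total variation, such that flipping $v'$ with probability $\eta$ recovers the distribution of $(\omega,v)$. Write $\phi(v')=\Pr[\omega=1\mid v']$.

**The perturbation.** On each formerly unanimous task, draw $v'$. Let every expert report $v'$, flipped independently with probability $\eta$.

Divide $T$ into two parts of size at least $n/8$. Every pattern of flips on one part has probability at most $(1-\eta)^{n/8}\le1/n$. For each part $j\in\{1,2\}$, partition $[0,1)$ into intervals indexed by these patterns, with lengths equal to their probabilities. Let $Z_j$ be a uniform point in the interval of the realized pattern. Then $Z_1$ and $Z_2$ are independent and uniform.

The environment has one more parameter, $U\in[0,1)$, common to all tasks. Put $Z=(Z_1+Z_2+U)\bmod1$, and set $\omega=1$ exactly when $Z<\phi(v')$.

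**The marginals are correct.** For each fixed $U$, the variable $Z$ is uniform. It is independent of the pair consisting of $v'$ and any one expert's flip. So that expert's report and the state have their original joint distribution.

**The aggregator gains at most $O(\eta)$.** Choose $U$ uniformly, and also the block index $r$ in case 2. Reveal to the aggregator all task types, split vectors, bits $v'$ and flips. These determine $X$, and their joint distribution does not depend on $(r,U)$. The posterior probability of state 1 is then $\phi(v')$ on a perturbed task and $1/2$ on a split task. So the Bayes loss is at least $L^{(2)}_\infty-O(\eta)$.

**The benchmark has loss $O(1/n)$.** It can use the following rule.

- If at least a third of the truthful experts are in the minority, output the truthful majority. This is correct on every split task, where the minority fraction is $(1-\delta_0)/2\ge1/3$.
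- Otherwise take the truthful majority to be $v'$ and read off the flips. Evaluate the rule for $\omega$ using the left endpoints of the two intervals.

On a perturbed task, this fails only if at least a third of the truthful reports were flipped, or if $Z$ is within $2/n$ of $0$ or $\phi(v')$ modulo 1. The first event has probability $O(1/n)$ by Chebyshev's inequality. The second has probability at most $8/n$. Subtracting the benchmark's loss proves the claim. $\square$

## C Proof of Theorem 5.1

Identical experts give the lower bound. For the upper bound, put
$$r_{ijt}=\|x_{it}-x_{jt}\|_2,\qquad D_{ij}=\frac1M\sum_tr_{ijt}.$$
Compute the disagreement weights with $\hat\gamma=\gamma$, and output $\sum_iw_ix_{it}$ on task $t$.

Let $g_i$ be the empirical loss of expert $i$. The simplex has diameter $\sqrt2$, so $|g_i-g_j|\le2\sqrt2\,D_{ij}$. By (3) and Lemma A.1(2), the aggregator's empirical loss is at most
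$$\sum_{j\in T}\bar w_jg_j+\frac1M\sum_t\sum_{i,j}w_iw_j\Big(2\sqrt2\,\delta\,r_{ijt}-\frac12r_{ijt}^2\Big).$$

For $j\in T$, the loss $g_j$ is an average of $M$ independent variables in $[0,2]$ with mean $c$. As $\bar w_j\le4/n$, the first sum has expectation at most $c+4/\sqrt M$. Each bracket in the second sum is at most $4\delta^2$, and it is nonpositive when $r_{ijt}=0$ or $r_{ijt}\ge4\sqrt2\,\delta$. $\square$
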